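\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\idc}[1]{{\bf 1}_{\{#1\}}}
\newcommand{\G}{\mathcal G}
\newcommand{\Tw}{T^{\mathrm w}}
\newcommand{\Tq}{T^{\mathrm q}}

\title{Quickest detection in coupled systems\\ with arbitrarily many sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work concerns the detection of the earliest change point in a coupled system of $N$ sensors observing It\^o processes, under the Kullback--Leibler criterion of Zhang, Hadjiliadis, Sch\"afer and Poor. For fixed $N$ and equal signal strengths, those authors located the optimal delay to within $\log N$ as the mean time $\gamma$ to a false alarm grows. Here one explicit formula for the optimal delay is proved for all $N$ simultaneously, and for equal or unequal strengths. Its remainder is $O(\log\gamma\log\log\gamma/\gamma)$ for fixed $N$, and its relative error is $O(\log\gamma/\gamma)$ uniformly in $N$. For equal strengths and $\log N=o(\gamma)$, the excess delay of the $N$-CUSUM rule is asymptotic to $\frac{N-1}{2N}\log^2(N\gamma)/\gamma$. In this range the excess therefore vanishes if and only if $\log N=o(\sqrt\gamma)$. When $\log N$ is proportional to $\gamma$, the $N$-CUSUM rule is not even optimal to first order, and the largest ratio of its delay to the optimal one tends to $e/(e-1)$. Explicit rules attain the formula.
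\end{abstract}

\section{Introduction}

A system of $N$ sensors is observed in continuous time. Each sensor records noise up to its own unknown change point, and afterwards receives a signal that may depend on the past of the whole system. An alarm should follow the earliest change point as soon as possible, while the mean time to a false alarm must be at least $\gamma$. Zhang, Hadjiliadis, Sch\"afer and Poor \cite{ZHSP} posed this as a min-max problem, using the Kullback--Leibler version \cite{Mous} of Lorden's criterion \cite{Lorden}. They studied the $N$-CUSUM rule, which runs one cumulative sum chart per sensor and stops at the first threshold crossing. For fixed $N$ and equal signal strengths, their main theorem bounds its excess over the optimal delay by $\log N+o(1)$. For unequal strengths their bound is $\log K+o(1)$, where $K$ counts the strongest sensors.

Bounds of this kind were obtained for independent Brownian sensors in \cite{HZP} and for correlated noises in \cite{ZRH}. Fellouris and Sokolov \cite{FS} proved that the excess is bounded in a general discrete-time model. In these papers $N$ is fixed, and the benchmark is an observer who knows where the change will occur. For the related problem of open-ended testing, Fellouris and Tartakovsky \cite{FT} constructed rules that are minimax up to $o(1)$. Chan \cite{Chan} let the number of streams grow and found the leading order of the delay for a simultaneous change in a fraction of them, in regimes where $\gamma/\log N\to\infty$. None of these results gives the order of the excess of the $N$-CUSUM rule, or says how many sensors the rule can handle before it loses its optimality.

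In this paper we answer both questions. For equal strengths, put $\ell=\log(N\gamma)-1$ and $m=\min\{\ell,\gamma\}$. We prove that the optimal delay is
\begin{equation}\label{intro}
\frac{\ell}{N}+\frac{N-1}{N}\,\gamma\big(1-e^{-\ell/\gamma}\big)+O\Big(\frac{m\log m}{\gamma}\Big),
\end{equation}
with an absolute constant in the remainder and no restriction on $N$. Theorem \ref{main} gives the formula for unequal strengths as well. The delay of the $N$-CUSUM rule is close to $m$, and \eqref{intro} is accurate enough to identify the difference.

The difference has a simple origin. A false alarm in an unaffected sensor also ends the delay. The $N$-CUSUM rule receives almost no such help in its worst state, where all charts are at zero, although it does in typical states. We construct two rules that remove this imbalance, one for few sensors and one for many. The lower bound starts from the device of Moustakides \cite{Mous}, also used in \cite{ZHSP,ZRH}, of averaging the delay over the zeros of a chart. We apply it to all charts at once and estimate the resulting $N$-dimensional stopping problem uniformly in $N$.

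The problem is formulated in \S2, and the stopping rules are described in \S3. The asymptotic estimates are in \S4. In \S5 we prove the lower bounds and the main theorems. Proofs of the lemmas are in the appendix. We write $s\wedge t=\min\{s,t\}$ and $s^+=\max\{s,0\}$.

\section{Mathematical formulation}

For $\mathbf t=(\tau_1,\dots,\tau_N)\in[0,\infty]^N$, let $P_{\mathbf t}$ be the law of the observations
\[
dZ^{(i)}_t=\idc{t>\tau_i}\,\alpha_i(t)\,dt+dw^{(i)}_t,\qquad i=1,\dots,N,
\]
where the $w^{(i)}$ are independent Brownian motions. Let $(\mathcal B_t)$ be the filtration of the observations. We write $P$ and $E$ when there is no change. The hypotheses are those in force in \cite{ZHSP}.

\begin{assumption}
The $\alpha_i$ are predictable functionals of all $N$ paths. They satisfy the Lipschitz and linear growth conditions, and Novikov's condition under $P$. There are constants $1=c_1\le|c_2|\le\dots\le|c_N|$ with $|c_i\alpha_i|=|\alpha_1|$ almost everywhere. Under every $P_{\mathbf t}$, the energy $A(t)=\frac12\int_0^t\alpha_1(s)^2ds$ is finite and tends to infinity.
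\end{assumption}

With $\tilde\tau=\min_i\tau_i$, the delay of a stopping rule $T$ and the optimal delay are
\begin{align*}
J(T)&=\sup_{\mathbf t:\,\tilde\tau<\infty}\operatorname{ess\,sup}\,E_{\mathbf t}\{(A(T)-A(\tilde\tau))^+\mid\mathcal B_{\tilde\tau}\},\\
J^*&=\inf\{J(T):\ EA(T)\ge\Gamma\},\qquad\text{where }\Gamma=c_N^2\gamma .
\end{align*}
This is the problem of \cite{ZHSP}, where $J$ is denoted by $J^{(N)}_{KL}$.

Put $\rho_i=c_i^{-2}$ and fix $\rho_*\in(0,\rho_N]$. \emph{Throughout, the constants $C$ and those implied by $O(\cdot)$ depend only on $\rho_*$, and $\Gamma$ exceeds a constant depending only on $\rho_*$.} In particular, they do not depend on $N$. Let
\[
\Gamma_v=\Big(\sum_i\rho_ie^{-\rho_iv-1}\Big)^{-1},
\]
and define $\ell$ by $\Gamma_\ell=\Gamma$. Set
\[
h_i=\rho_i\ell+1,\qquad b_i=e^{h_i},\qquad\lambda_i=\rho_i/b_i,\qquad p_i=\Gamma\lambda_i .
\]
The $p_i$ sum to one. They are the approximate shares of the sensors in the false alarms. Our results are expressed through
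\begin{equation}\label{params}
\bar\rho=\sum_i\rho_ip_i,\qquad\kappa=\frac1{\bar\rho}\sum_i\rho_ip_i(1-p_i),\qquad\Phi=\Gamma(1-e^{-\ell/\Gamma}),\qquad m=\ell\wedge\Gamma .
\end{equation}
The following consequences of the definitions will be used freely:
\begin{equation}\label{basic}
\sum_i\frac1{b_i}\le\frac1{\rho_*\Gamma},\quad\ \log\Gamma\le\ell+1,\quad\ N\Gamma\le Ce^{\ell},\quad\ \frac m2\le\Phi\le m,\quad\ \rho_*\le\frac{d\log\Gamma_v}{dv}\le1 .
\end{equation}
The last derivative equals $\bar\rho$ at $v=\ell$. We also fix
\[
r=\lceil24\ell/\rho_*\rceil,\qquad a=\Gamma^{-10}.
\]

It is convenient to use the energy as a clock. Let $A^{-1}(s)=\inf\{t:A(t)>s\}$ and $\G_s=\mathcal B_{A^{-1}(s)+}$. Let $u_i(s)$ be the value at time $A^{-1}(s)$ of the log-likelihood ratio $\int_0^\cdot\alpha_i\,dZ^{(i)}-\frac12\int_0^\cdot\alpha_i^2\,dt$.

\begin{lemma}\label{clock}
Under $P_{\mathbf t}$ there is an $N$-dimensional $(\G_s)$-Brownian motion $B$ such that
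\[
u_i(s)=\sqrt{2\rho_i}\,B_i(s)-\rho_is+2\rho_i(s-\sigma_i)^+,
\]
where the $\sigma_i=A(\tau_i)$ are $(\G_s)$-stopping times.

\textup{(a)} Let $S$ be a stopping rule for the path of $u$. Then $S=A(T)$ for a stopping rule $T$. If $E_{\mathbf t}\{(S-\sigma)^+\mid\G_\sigma\}\le J$ for all $\mathbf t$ with $\tilde\tau<\infty$, where $\sigma=\min_i\sigma_i$, then $J(T)\le J$.

\textup{(b)} If $J(T)\le J$, then the stopping time $S=A(T)$ satisfies
\begin{equation}\label{star}
E\Big\{\int_\sigma^\infty\idc{s<S}\,e^{u_i(s)-u_i(\sigma)}ds\ \Big|\ \G_\sigma\Big\}\le J
\end{equation}
for every $i$ and every finite $(\G_s)$-stopping time $\sigma$.
\end{lemma}

From now on all times, including stopping rules, are measured on this clock. The false alarm constraint then reads $ET\ge\Gamma$. The coupling has not disappeared, because a later change time $\sigma_j$ may depend on the noise in every sensor. Our upper bounds allow for this by using pathwise comparisons.

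\section{Multi-chart CUSUM stopping rules}

In this section we collect some properties of one chart, and then define three rules built from $N$ charts. The CUSUM chart of sensor $i$ and its normalized exponential are
\[
y_i=u_i+L_i,\qquad L_i(t)=-\min_{s\le t}u_i(s),\qquad x_i=e^{y_i}/b_i .
\]
Thus $y_i$ is $u_i$ reflected at zero, and it can equally be started from a positive value. A chart is pathwise nondecreasing in its initial value and in its drift. Under $P$, the process $e^{y_i}-L_i$ is a martingale, and the stationary law of the chart is standard exponential. For a chart started at zero, it follows that
\begin{equation}\label{chart}
P(x_i(t)>z)\le\frac1{b_iz},\qquad EL_i(t)\le\rho_it+1 .
\end{equation}
We also use $Ee^{u_i(t)/2}=e^{-\rho_it/4}$, which is at most $e^{-6\ell}$ for $t\ge r$. Finally, define the concave function
\[
\psi(x)=\int_0^{x\wedge1}\log(1/z)\,dz .
\]
It equals $x-x\log x$ on $[0,1]$ and $1$ on $[1,\infty)$.

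\begin{lemma}\label{one}
Consider one chart with $\rho\in[\rho_*,1]$ and a large threshold $h=\rho v+1$, and put $\lambda=\rho e^{-h}$. Let $\theta$ and $\zeta$ be its passage times from $0$ to $h$ with drift $-\rho$ and $+\rho$, respectively.

\textup{(a)} $E\zeta=v+e^{-h}/\rho$ and $E(\zeta-v)^2\le Cv$.

\textup{(b)} $1-e^{-\lambda(t-E\zeta)^+}\le P(\theta\le t)\le\lambda E(t-\zeta)^++2e^{-h}P(\zeta\le t)$.

\textup{(c)} With drift $-\rho$, there is a law $\nu$ on $[0,h)$, stochastically smaller than the standard exponential law, with the following properties. From $\nu$, the passage time to $h$ is exponential with rate $\lambda(1+O(he^{-h}))$. Given that passage has not occurred by time $t$, the chart again has law $\nu$.

\textup{(d)} With drift $-\rho$ and $y(0)=0$,
\[
E\psi(e^{y(t)-h})\le\lambda\rho\int_0^v(t\wedge s)\,ds+(2h+1)e^{-h}.
\]
\end{lemma}

\paragraph{The $N$-CUSUM rule.} The rule $T_\hbar$ of \cite{ZHSP} stops when some $y_i$ reaches $\rho_iv+1$, where $v$ is chosen so that $ET_\hbar=\Gamma$. These are the thresholds prescribed in \cite[\S5]{ZHSP}.

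\paragraph{The warning rule.} The rule $\Tw$ is intended for few sensors. Put
\[
\epsilon=\ell^{-2},\qquad w=12\rho_*^{-1}\log\ell,\qquad\beta_i(y)=\epsilon\,(h_i-y-3w)^+ .
\]
The rule uses charts $\tilde y_i$ that start at zero and evolve as ordinary charts except at warnings. A \emph{warning} is issued whenever some $\tilde y_j$ is at least $h_j-2\log\ell$ and at least $w$ units of time have passed since the previous warning, if any. The smallest such $j$ is its \emph{source}. At a warning, each other chart $i$ is moved from its value $y$ to $(y-\beta_i(y))^+$. The rule stops when some $\tilde y_i$ reaches $h_i$.

The downward moves make false alarms rarer. The next result shows that their cost in delay is covered by the chance that the warning turns into an alarm.

\begin{proposition}\label{wdelay}
$J(\Tw)\le\ell+C/\Gamma$.
\end{proposition}

\begin{proof}
Write $T=\Tw$, and let the first change occur at $\sigma$ in sensor $i$. In this proof, probabilities and expectations are under $P_{\mathbf t}$, given $\G_\sigma$, on $\{\sigma<T\}$. Let $S_1<S_2<\cdots$ be the warnings in $(\sigma,T)$ whose source is not $i$. If $S_n$ has source $j$, let $\Omega_n$ be the event that
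\[
\sqrt{2\rho_j}\,\big(B_j(S_n+t)-B_j(S_n)\big)-\rho_jt
\]
reaches $2\log\ell$ for some $t<w$. By Girsanov's theorem, its probability given $\G_{S_n}$ is $\epsilon$ times the corresponding probability with the drift reversed. By Chernoff's bound, this is at least $\epsilon(1-\ell e^{-\rho_jw/4})\ge\epsilon(1-\epsilon)$.

On $\Omega_n$ we have $T<S_n+w$, whether or not sensor $j$ changes. Hence the $\Omega_n$ are disjoint, and the number of the $S_n$ has finite mean.

The function $d(y)=h_i-y+e^{-h_i}-e^{-y}$ satisfies, on $[0,h_i]$,
\[
d''+d'=-1,\qquad d'(0)=0,\qquad-1\le d'\le0,\qquad d(y)\ge(h_i-y-1)^+ .
\]
It\^o's formula and localization show that $T-\sigma$ has finite mean and that
\begin{equation}\label{wito}
\rho_iE(T-\sigma)\le d(0)+E\sum_n\beta_i(\tilde y_i(S_n-))-E\,d(\tilde y_i(T)).
\end{equation}
During $[S_n,S_n+w]$, chart $i$ rises by at most $w+3\sup_{t\le w}|B_i(S_n+t)-B_i(S_n)|$. Given $\G_{S_n}$, this variable is independent of $\Omega_n$ and has mean at most $2w-1$. So, with $y=\tilde y_i(S_n-)$,
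\[
E\{d(\tilde y_i(T)){\bf 1}_{\Omega_n}\mid\G_{S_n}\}\ge\epsilon(1-\epsilon)(h_i-y-2w)^+\ge\beta_i(y),
\]
because $\epsilon h_i\le w$. Summing over $n$ shows that the right side of \eqref{wito} is at most $d(0)=\rho_i\ell+1/b_i$.
\end{proof}

\paragraph{The quasi-stationary rule.} The rule $\Tq$ is intended for many sensors. Let $F_j(y,t)$ be the probability under $P$ that chart $j$, started at $y$, reaches $h_j$ by time $t$. Put $n^*=\lceil2\Gamma\log\Gamma\rceil$ and $w^*=2+\rho_*^{-1}\log(1/a)$. Call a state $Y=(y_1,\dots,y_N)$ \emph{loaded} if
\[
H(Y,n):=\sum_j\big(F_j(y_j,n)\wedge2a\big)\ge\frac{n-w^*}{\Gamma}\qquad\text{for }n=1,\dots,n^* .
\]
The rule waits until time $1/\Gamma$. It then starts chart $j$ from a quantile transform of $u_j(1/\Gamma)$, chosen to have under $P$ the law $\nu_j$ of Lemma \ref{one}(c). It stops when some chart $j$ reaches $h_j$, or at the first time $k/\Gamma$, $k\ge1$, at which the state is not loaded. The idea of a quasi-stationary start is due to Pollak \cite{Pollak}. The second stopping condition is needed here because $J$ takes the worst case over the past.

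\section{Asymptotic analysis}

We first evaluate the three rules. We then prove an estimate for arbitrary stopping times, on which the lower bounds rest.

\begin{proposition}\label{cusum}
We always have $J(T_\hbar)\le\Gamma$. Moreover,
\[
J(T_\hbar)=\ell+O(\ell/\Gamma)\ \text{ if }\ell\le\Gamma/2,\qquad J(T_\hbar)=m+O(\sqrt{\Gamma\log\Gamma})\ \text{ if }\ell\le\Gamma\log\Gamma .
\]
\end{proposition}

\begin{proof}
Let $\theta_j,\zeta_j$ be independent passage times as in Lemma \ref{one}, for the thresholds $\rho_jv+1$. Since $\Gamma\le E\theta_1=e^{v+1}-v-2$, these thresholds are large. Compare the charts with charts restarted from zero at the first change, and also consider a change at time zero in sensor 1 alone. This gives
\begin{equation}\label{sandwich}
E\big(\zeta_1\wedge\min_{j\ne1}\theta_j\big)\le J(T_\hbar)\le\Gamma\wedge\max_jE\zeta_j .
\end{equation}
If $v\ge\ell$, comparison with the start in Lemma \ref{one}(c) gives $\Gamma\ge\Gamma_v(1-C\log\Gamma/\Gamma)$. By \eqref{basic} and Lemma \ref{one}(a), both $v$ and $J(T_\hbar)$ are therefore at most $\ell+C\log\Gamma/\Gamma$ in all cases.

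By Lemma \ref{one}(b), $\min_j\theta_j$ is stochastically smaller than $v+1$ plus an exponential variable of mean $\Gamma_v$. Its mean is $\Gamma$, so
\begin{equation}\label{c1}
\Gamma\le v+1+\Gamma_v,\qquad J(T_\hbar)\ge\Gamma-E(\min_j\theta_j-\zeta_1)^+\ge\Gamma-\Gamma_v-C\sqrt v .
\end{equation}
Integrating the upper bound of Lemma \ref{one}(b) over $[0,\zeta_1]$ gives, for $j\ne1$,
\[
E(\zeta_1-\theta_j)^+\le e^{-\rho_jv-1}E\{(\zeta_1-\zeta_j)^2+2|\zeta_1-\zeta_j|\}\le Cve^{-\rho_jv-1}.
\]
Hence \eqref{sandwich} also yields
\begin{equation}\label{c2}
J(T_\hbar)\ge v(1-C/\Gamma_v).
\end{equation}
If $\ell\le\Gamma/2$, then \eqref{c1} gives $\Gamma_v\ge\Gamma-\ell-2$. So $v\ge\ell-C\ell/\Gamma$, and \eqref{c2} proves the first expansion. For the second, use \eqref{c1} if $\Gamma_v<\sqrt\Gamma$. Otherwise $v\ge\ell-C\log\Gamma$, and \eqref{c2} applies.
\end{proof}

\begin{proposition}\label{warl}
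If $\ell\le2\Gamma^{1/7}$, then $E\Tw\ge\Gamma+\frac12\kappa\bar\rho\,\ell^2-C\ell\log\ell$.
\end{proposition}

\begin{proof}
Write $T=\Tw$. We may assume $ET<\infty$. Let $g(y)=e^y-y-1$ and $U=\sum_ig(\tilde y_i)/b_i$. Between warnings, $U$ has drift $\sum_i\lambda_i=1/\Gamma$. At a warning, chart $i$, unless it is the source, lowers $U$ by $\phi_i(y)$, where $y$ is its value and
\[
\phi_i(y)=\big[g(y)-g((y-\beta_i(y))^+)\big]/b_i .
\]
Let $W$ be the total of these drops before $T$. One chart is at its threshold at $T$, so
\begin{equation}\label{balance}
1-C\ell/\Gamma\le EU(T)=ET/\Gamma-EW .
\end{equation}
We bound $EW$ from below using blocks of length $D=\ell^2$.

\emph{Step 1: most blocks start quietly.} Call the time $kD$ \emph{quiet} if $kD<T$ and $\sum_je^{\tilde y_j}/b_j\le\epsilon^2$ throughout $[(kD-w)^+,kD]$. Time zero is quiet.

Condition on $\G_{(k-1)D}$, with $T>(k-1)D$. Then $\tilde y_j$ stays below an ordinary chart restarted from $h_j$. Within time $r$, that chart hits zero and merges with the chart restarted from zero, except with probability at most $e^{h_j/2-6\ell}\le e^{-5\ell}$. For the charts restarted from zero, Doob's inequality and \eqref{chart} show that $\sum_jx_j$ exceeds $\epsilon^2$ during the block with probability at most $CD/(\epsilon^2\Gamma)\le C/\ell$. Since $r\le D-w$,
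\[
P(kD\text{ is quiet})\ge P(T>kD)-(C/\ell)P(T>(k-1)D).
\]
Thus the expected number of quiet times is at least $(1-C/\ell)ET/D$.

\emph{Step 2: the drop in a quiet block.} Condition on the past at a quiet time, and take that time as the origin. Continue the charts as independent ordinary charts $y_j$, and let $\theta'_j$ be the passage time of $y_j$ to $h_j-2\log\ell$. The next warning occurs at $\min_j\theta'_j<T$, and $\tilde y=y$ until then. Doob's inequality gives
\begin{equation}\label{w1}
P(\min_j\theta'_j>D)\ge1-\epsilon^{-1}(\epsilon^2+CD/\Gamma)\ge1-C/\ell .
\end{equation}
Each chart hits zero before $r\wedge\theta'_j$ with probability at least $1-\epsilon-e^{-5\ell}\ge1-2\epsilon$, because $x_j$ is a martingale until $y_j$ hits zero. Let $\hat F_j$ be the distribution function of $\theta_j'$ from zero. Lemma \ref{one}(b) applies to it with rate $\lambda_j/\epsilon$, and $\lambda_jD/\epsilon\le\ell^4/\Gamma$. By the strong Markov property,
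\begin{equation}\label{w2}
P(2r\le\theta'_j<D)\ge(1-2\epsilon)\big[\hat F_j(D-r)-\hat F_j(2r)\big]\ge(1-C/\ell)\lambda_jD/\epsilon .
\end{equation}

Next, $0\le\phi_i(y)\le\beta_i(y)e^{y-h_i}\le\epsilon^3$, and $\beta_i\le1$. Hence
\[
\int_0^\infty\phi_i(y)e^{-y}dy\ge\frac1{b_i}\int_1^{h_i}\beta_i(y)\big(1-\beta_i(y)-e^{-y}\big)dy\ge\epsilon\lambda_i\big(\tfrac12\rho_i\ell^2-C\ell\log\ell\big).
\]
At times $s\ge r$, the law of a chart started at zero is within $2e^{-6\ell}$ of the exponential law in total variation, by coupling with a stationary chart. Discarding the event $\{\theta_i'\le D\}$ costs at most $\epsilon^3\hat F_i(D)\le C\epsilon\lambda_i$. Using the strong Markov property at the first zero again, we obtain, for $2r\le t\le D$,
\begin{equation}\label{w3}
E\{\phi_i(y_i(t))\idc{\theta'_i>t}\}\ge\Big(1-\frac{C\log\ell}\ell\Big)\frac{\epsilon\lambda_i\rho_i\ell^2}2 .
\end{equation}
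Now integrate over the time $\theta_j'$ of the warning and use independence. By \eqref{w1}--\eqref{w3}, the expected drop in the block is at least
\[
\Big(1-\frac{C\log\ell}\ell\Big)\frac{D\ell^2}2\sum_{i\ne j}\rho_i\lambda_i\lambda_j=\Big(1-\frac{C\log\ell}\ell\Big)\frac{D\kappa\bar\rho\,\ell^2}{2\Gamma^2}.
\]

Together with Step 1, this gives $EW\ge(1-C\log\ell/\ell)\,\kappa\bar\rho\,\ell^2\,ET/(2\Gamma^2)$. Substitution in \eqref{balance} completes the proof.
\end{proof}

\begin{proposition}\label{qrule}
If $\Gamma^{1/8}\le\ell\le2\Gamma\log\Gamma$, then $E\Tq\ge\Gamma-1$ and $J(\Tq)\le\Phi\,(1+C\log\Gamma/\Gamma)$.
\end{proposition}

\begin{proof}
In this range $\max_jh_j/b_j$ is smaller than any fixed power of $1/\Gamma$. Let $\nu=\bigotimes_j\nu_j$. By Lemma \ref{one}(c), the $\nu$-mean of $\sum_jF_j(y_j,n)$ is within $1/\Gamma$ of $n/\Gamma$ for all $n\le n^*$. Optional stopping and \eqref{chart} give
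\[
F_j(y,n)\le(e^y+n+1)/b_j\le e^y/b_j+a .
\]
So truncation at $2a$ lowers the mean of the $j$th term by at most $\int_a^1dz/(b_jz)=\log(1/a)/b_j$. Under $\nu$, the variable $H(\cdot,n)$ thus has mean at least $(n-w^*+1)/\Gamma$ and variance at most $4an^*/\Gamma$. By Chebyshev's inequality,
\[
\nu(\text{not loaded})\le4a(n^*)^2\Gamma\le\Gamma^{-6}.
\]
Let $\theta$ be the time from the start of the charts to the first threshold crossing. It is exponential with mean $\Gamma+O(1/\Gamma)$, and the state has law $\nu$ given survival. The rule therefore stops earlier with probability at most $(1+\Gamma E\theta)\Gamma^{-6}\le2\Gamma^{-4}$. By the Cauchy--Schwarz inequality, $E\Tq\ge E\theta-C/\Gamma\ge\Gamma-1$.

Now let the first change occur in sensor $i$. Within time $1/\Gamma$, either the rule has stopped or it has found a loaded state $Y$. Condition on the past at that time. We can only postpone the alarm by restarting chart $i$ from zero, giving each other chart its pre-change drift, and ignoring later checks. The resulting passage times $\zeta_i$ and $\theta_j$, $j\ne i$, are driven by different coordinates of $B$, and so are independent. Since $Y$ is loaded,
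\[
P(\min_{j\ne i}\theta_j>t)\le e^{2a-H(Y,\lfloor t\rfloor\wedge n^*)}\le e^{(w^*+2)/\Gamma}\big(e^{-t/\Gamma}+\Gamma^{-2}\big).
\]
Integrate over $[0,\zeta_i]$ and apply Jensen's inequality. The conditional delay is at most
\[
\Gamma^{-1}+e^{(w^*+2)/\Gamma}\big[\Gamma(1-e^{-E\zeta_i/\Gamma})+\Gamma^{-2}E\zeta_i\big].
\]
As $E\zeta_i\le\ell+C/\Gamma$ and $w^*\le C\log\Gamma$, the claim follows.
\end{proof}

For the rest of this section we work under $P$, in any filtration for which $B$ is a Brownian motion. Extend $B$ to negative times by an independent Brownian motion, which we include in $\G_0$. Define
\[
\bar y_j(t)=\sup_{-\infty<s\le t}(u_j(t)-u_j(s)),\qquad\bar x_j=e^{\bar y_j}/b_j .
\]
These are independent stationary charts, with $\bar x_j\ge x_j$ and $P(\bar x_j>z)\le1/(b_jz)$. Let $\pi$ be the law of $\bar Y=(\bar y_1,\dots,\bar y_N)$.

\begin{lemma}\label{occ}
Let $T$ be a stopping time with $ET\le\Gamma+2$, and let $\xi$ be a Borel function with $0\le\xi\le(N\Gamma)^4$. Then, summing over integers $k$,
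\[
E\sum_{0\le k\le T}\xi(\bar Y(k))\le(\Gamma+C\ell)\big(\pi(\xi)+C\Gamma^{-2}\big).
\]
\end{lemma}

The next proposition says that a stopping time of mean $\Gamma$ can catch one chart near its threshold, but can then gain little over the average values of the others.

\begin{proposition}\label{key}
Let $T$ be a stopping time with values in $\{k/\Gamma:k=0,1,\dots\}$ and $ET\le\Gamma+2$. Then
\begin{align}
E\sum_j\psi(x_j(T))&\le1+\frac{\kappa\bar\rho\,\ell^2}{2\Gamma}+\frac{C\ell\log\ell}\Gamma,\label{k1}\\
E\sum_j\psi(x_j(T))&\le1+\frac{\bar\rho}\Gamma\int_0^\ell E(T\wedge s)\,ds+\frac{C(\ell+\log^2\Gamma)}\Gamma .\label{k2}
\end{align}
\end{proposition}

\begin{proof}
Write $\psi(x)=\psi(x\wedge a)+X(x)$, where $X$ is nondecreasing with values in $[0,1]$. Put
\[
\mu(t)=\sum_jE\psi(x_j(t)\wedge a),\qquad\mu_j=EX(\bar x_j)\le\int_a^1\frac{\log(1/z)}{b_jz}\,dz\le\frac{C\log^2\Gamma}{b_j}.
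\]

\emph{Step 1: the low levels are almost deterministic.} Let $R(t)=\sum_j\psi(x_j(t)\wedge a)-\mu(t)$. This is a sum of independent centered terms bounded by $\psi(a)\le\sqrt a$. By \eqref{chart}, its variance is at most $\sum_j\int_0^a2\psi(z)\psi'(z)(b_jz)^{-1}dz\le a$. Hence $ER(t)^4\le4a^2$. With $\delta_k=(k+1)\Gamma^{-3}$ we have
\[
|R(T)|\le\delta_{\Gamma T}+\sum_{k\ge0}\delta_k^{-3}R(k/\Gamma)^4 ,
\]
and so $E|R(T)|\le C/\Gamma$.

\emph{Step 2: a pointwise bound for the high levels.} Put $\delta=1/\log\Gamma$ and $\chi(x)=(x\wedge1-\delta)^+/(1-\delta)$. For $z\in[0,\infty)^N$, define
\[
V(z)=\sum_{i\ne j}\chi(z_i)X(z_j),\qquad Q(z)=\sum_{i<j}X(z_i)X(z_j).
\]
We claim that
\begin{equation}\label{point}
\sum_jX(z_j)\le1+V(z)+8Q(z)^2 .
\end{equation}
Assume that the left side exceeds 1 and that $z_1$ is the largest coordinate. Let $S=\sum_{j\ge2}X(z_j)$ and $s=(1-z_1)^+$. Then $X(z_1)\le\psi(z_1)\le1-s^2/2$ and $1-\chi(z_1)\le2s$. Therefore
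\[
X(z_1)+S-1-\chi(z_1)S\le2sS-s^2/2\le2S^2 .
\]
Also $2Q(z)=\sum_jX(z_j)\sum_{i\ne j}X(z_i)\ge S\sum_jX(z_j)\ge S$. This proves \eqref{point}.

\emph{Step 3: the term $Q^2$.} Let $x_j^*=\sup_{[0,1]}\bar x_j$. The oscillation of $u_j$ on $[0,1]$ is independent of $\bar y_j(0)$ and has a bounded exponential moment. So $P(x_j^*>z)\le C/(b_jz)$, and integration gives
\[
s_1:=\sum_jEX(x_j^*)\le\frac{C\log^2\Gamma}\Gamma,\qquad s_2:=\sum_jEX(x_j^*)^2\le\frac C\Gamma .
\]
By independence, $EQ(x^*)^2\le s_2^2+s_2s_1^2+s_1^4\le C\Gamma^{-2}$. Apply Lemma \ref{occ} to $\xi(Y)=E\{Q(x^*)^2\mid\bar Y(0)=Y\}$. Since $\{T\ge k\}\in\G_k$, this yields $EQ(\bar x(T))^2\le C\ell/\Gamma$.

\emph{Step 4: the term $V$.} Let $\bar L_j$ be the reflection term of $\bar y_j$. For $0<z<1$, let $I_j^z$ be half the local time of $\bar x_j$ at $z$ if $z>1/b_j$, and let $I_j^z=\bar L_j/b_j$ otherwise. In the first case Tanaka's formula shows that $\bar x_j\wedge z+I_j^z-\bar L_j/b_j$ is a martingale. Thus, in both cases, $EI_j^z(1)=\lambda_j$ by stationarity, and $E\{I_j^z(1)\mid\G_0\}\le C$.

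The function $\chi$ vanishes up to $\delta$ and is concave afterwards, with initial slope $1/(1-\delta)$. The function $X$ vanishes up to $a$ and is concave afterwards, with initial slope $\log(1/a)$. Distinct charts have no covariation. By the It\^o--Tanaka formula, $V(\bar x)-I$ is therefore a supermartingale, where $I(0)=0$ and
\[
dI=\sum_{i\ne j}\Big[\frac{X(\bar x_j)}{1-\delta}\,dI_i^\delta+\log(1/a)\,\chi(\bar x_i)\,dI_j^a\Big].
\]
We have $E\chi(\bar x_i)\le2\log(1/\delta)/b_i$. Independence and stationarity give $EV(\bar x(0))\le C/\Gamma$ and
\[
EI(1)\le\frac1\Gamma\sum_j(1-p_j)\mu_j+\frac{C\log\Gamma\log\log\Gamma}{\Gamma^2}.
\]
Lemma \ref{occ}, applied to $\xi(Y)=E\{I(1)\mid\bar Y(0)=Y\}\le CN^2\log\Gamma$, now bounds $EI(T)$ and gives
\[
EV(\bar x(T))\le\sum_j(1-p_j)\mu_j+C(\ell+\log\Gamma\log\log\Gamma)/\Gamma .
\]

\emph{Step 5: conclusion.} Since $X(x_j)\le X(\bar x_j)$, the four steps show that
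\[
E\sum_j\psi(x_j(T))\le1+E\mu(T)+\sum_j(1-p_j)\mu_j+C(\ell+\log\Gamma\log\log\Gamma)/\Gamma .
\]
For every $t$,
\[
\mu(t)+\sum_j(1-p_j)\mu_j\le\psi(a)+\sum_j(1-p_j)E\psi(\bar x_j).
\]
Lemma \ref{one}(d) with $t\to\infty$ then gives \eqref{k1}. For \eqref{k2}, bound $\mu(t)$ by Lemma \ref{one}(d) and use $\sum_j\mu_j\le C\log^2\Gamma/\Gamma$.
\end{proof}

\section{The optimal delay and the excess of the $N$-CUSUM rule}

We now prove two lower bounds and compare them with the rules above. Property \eqref{star} is preserved when the stopping time is truncated. So every admissible rule of delay $J$ yields a bounded stopping time with that property and with mean within 1 of $\Gamma$. The first proposition holds in any filtration for which $B$ is a Brownian motion.

\begin{proposition}\label{lb1}
Let $T$ be a bounded stopping time satisfying \eqref{star}, with $|ET-\Gamma|\le1$. Put $G(s)=E(T-s)^+$. Then
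\begin{align}
J&\ge\ell-\frac{\kappa\ell^2}{2\Gamma}-\frac{C\ell\log\ell}\Gamma,\label{l1}\\
\Gamma J&\ge\int_0^\ell G(s)\,ds-C(\ell+\log^2\Gamma).\label{l2}
\end{align}
\end{proposition}

\begin{proof}
Round $T$ up to a multiple of $1/\Gamma$. Since $e^{u_i}$ is a martingale, \eqref{star} persists with $J+1/\Gamma$, and $G$ does not decrease. So we may assume that Proposition \ref{key} applies. We may also assume $J<\ell$.

We have
\[
e^{y_i(t)}=e^{u_i(t)}+\int_0^te^{u_i(t)-u_i(s)}dL_i(s).
\]
As in \cite{Mous}, apply \eqref{star} at time zero and at the inverse times of $L_i$. This gives
\[
E\int_0^Te^{y_i(t)}dt\le J\,(1+EL_i(T))=J\,Ee^{y_i(T)} .
\]
By It\^o's formula, $\rho_i$ times the left side equals $1+E\{e^{y_i(T)}(y_i(T)-1)\}$. Divide by $b_i$, and use $y_i-1=\log x_i+\rho_i\ell$ and $-x\log x\le\psi(x)-x$. We get
\[
(\ell-J)\rho_iEx_i(T)\le E\psi(x_i(T))-Ex_i(T).
\]
Now $EL_i(T)\ge\rho_iET$, so $Ex_i(T)\ge p_i(1-1/\Gamma)$. Summing over $i$,
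\[
(\ell-J)\bar\rho\le E\sum_i\psi(x_i(T))-1+(\ell+1)/\Gamma .
\]
Then \eqref{k1} gives \eqref{l1}. Since $E(T\wedge s)=ET-G(s)$, \eqref{k2} gives \eqref{l2}.
\end{proof}

For many sensors, \eqref{l1} is too weak, and \eqref{l2} is useful only if $G$ does not decay too fast. To control $G$, we restart the rule where its expected remaining life is longest. The restarted time is essentially ``new better than used in expectation'' in the sense of reliability theory \cite{BP}. A related choice of starting time appears in the lower bound of Lai \cite{Lai}.

\begin{proposition}\label{lb2}
$J^*\ge\Phi\,(1-C\log\Gamma/\Gamma)$.
\end{proposition}

\begin{proof}
Let $T$ be bounded and satisfy \eqref{star}, with $ET\ge\Gamma-1$. Put
\[
M=\sup_{t\ge0}\operatorname{ess\,sup}E\{(T-t)^+\mid\G_t\}\in[\Gamma-1,\infty).
\]
Choose $t_0$ and an event in $\G_{t_0}$ of positive probability on which this conditional mean exceeds $M-1$. Condition on that event, move the origin to $t_0$, and replace $T$ by $(T-t_0)^+$. Then \eqref{star} still holds, $M-1\le ET\le M$, and $G(s)\le MP(T>s)$ for all $s$.

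The asserted bound increases with $\Gamma$, and changes by a factor $1+O(1/\Gamma)$ between $\Gamma-1$ and $\Gamma$. We may therefore assume $\Gamma=M$. Since $G'(s)=-P(T>s)$ almost everywhere,
\begin{equation}\label{nbue}
e^{s/\Gamma}G(s)\ \text{ is nonincreasing.}
\end{equation}
In particular $G(s)\le\Gamma e^{-s/\Gamma}$, and $P(T>t)\le G(t-\Gamma)/\Gamma\le e^{1-t/\Gamma}$ for $t\ge\Gamma$.

We next consider a change at time zero. Put $\ell_0=(\ell-5\rho_*^{-1}\log\Gamma)^+$, let $\vartheta_i$ be the passage time of $u_i$ to $\rho_i\ell_0$, and set
\[
\Lambda(t)=\sum_ip_ie^{u_i(t)}\idc{t<\vartheta_i}.
\]
By Girsanov's theorem, $E\Lambda(t)=P(\vartheta>t)$, where the law of $\vartheta$ is the mixture, with weights $p_i$, of the laws of $\vartheta_i$ under drift $+\rho_i$. We take $\vartheta$ independent of $T$. It has mean $\ell_0$ and variance at most $2\ell_0/\rho_*$. The terms of $\Lambda(t)$ are independent and at most $\Gamma^{-4}$, so $\operatorname{Var}\Lambda(t)\le\Gamma^{-4}$. By \eqref{star} at time zero and the Cauchy--Schwarz inequality,
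\[
J\ge E\int_0^T\Lambda(t)\,dt\ge E(T\wedge\vartheta)-\Gamma^{-2}\int_0^\infty P(T>t)^{1/2}dt\ge\Gamma-EG(\vartheta)-2 .
\]
Put $\eta=\vartheta+\ell-\ell_0$. As $G$ is 1-Lipschitz,
\begin{equation}\label{eta}
E\eta=\ell,\qquad\operatorname{Var}\eta\le C\ell,\qquad EG(\eta)\ge\Gamma-J-C\log\Gamma .
\end{equation}

If $\ell\ge2\Gamma\log\Gamma$, then $EG(\eta)\le\Gamma P(\eta\le\ell/2)+\Gamma e^{-\ell/(2\Gamma)}\le C$ by Chebyshev's inequality, and we are done.

Otherwise let $q(t)=\Gamma(e^{t/\Gamma}-1)$. We use, in turn, the concavity of $t\mapsto\int_0^tG$, property \eqref{nbue}, and the convexity of $q$:
\[
\int_0^\ell G\ \ge\ E\int_0^\eta G\ \ge\ E\{q(\eta)G(\eta)\}\ \ge\ q(\ell)EG(\eta)+e^{\ell/\Gamma}E\{(\eta-\ell)G(\eta)\}.
\]
The last expectation is at least $-\operatorname{Var}\eta$, again because $G$ is 1-Lipschitz. With \eqref{l2} and \eqref{eta}, this gives
\[
(\Gamma+q(\ell))J\ge q(\ell)(\Gamma-C\log\Gamma)-Ce^{\ell/\Gamma}(\ell+\log^2\Gamma).
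\]
Divide by $\Gamma+q(\ell)=\Gamma e^{\ell/\Gamma}$. Since $q(\ell)e^{-\ell/\Gamma}=\Phi$, and $\ell+\log^2\Gamma\le C\Phi\log\Gamma$ in the present range, the claim follows.
\end{proof}

We can now state the main result. Recall $\kappa$, $\Phi$ and $m$ from \eqref{params}, and let $\Delta=J(T_\hbar)-J^*$ be the excess delay of the $N$-CUSUM rule.

\begin{theorem}\label{main}
For each $\rho_*\in(0,1]$ there are constants $C$ and $\Gamma_0$ with the following property. For every $N\ge1$, every system satisfying Assumption 1 with $c_N^{-2}\ge\rho_*$, and every $\Gamma\ge\Gamma_0$,
\begin{equation}\label{formula}
\Big|J^*-(1-\kappa)\,\ell-\kappa\,\Gamma\big(1-e^{-\ell/\Gamma}\big)\Big|\le C\,\frac{m\log m}\Gamma .
\end{equation}
Moreover, with the same uniformity,
\begin{equation}\label{excess}
\Delta=\begin{cases}\kappa(\ell-\Phi)+O(\ell\log\ell/\Gamma),&\ell\le\Gamma/2,\\ m-\Phi+O(\sqrt{\Gamma\log\Gamma}),&\ell>\Gamma/2.\end{cases}
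\end{equation}
\end{theorem}

\begin{proof}
Suppose first that $\ell\le\Gamma^{1/7}$. Then $\Phi=\ell-\ell^2/(2\Gamma)+O(1/\Gamma)$, so the lower bound in \eqref{formula} is \eqref{l1}. For the upper bound, construct $\Tw$ with $(\ell,\Gamma)$ replaced by $(v,\Gamma_v)$, where
\[
v=\ell-\frac{\kappa\ell^2}{2\Gamma}+C_1\frac{\ell\log\ell}\Gamma .
\]
For large $\Gamma$ we have $|v-\ell|\le\ell^2/\Gamma$. So the $p_i$ change by factors $1+O(\ell^2/\Gamma)$, and $\Gamma_v=\Gamma+\bar\rho\,\Gamma(v-\ell)+O(\ell^4/\Gamma)$. Proposition \ref{warl} gives
\[
E\Tw\ge\Gamma+(\rho_*C_1-C)\,\ell\log\ell,
\]
with $C$ independent of $C_1$. The rule is thus admissible for a suitable $C_1$. By Proposition \ref{wdelay}, its delay is at most $v+C/\Gamma$.

Suppose next that $\ell>\Gamma^{1/7}$. Then $\log\Gamma\le7\log m$ and
\[
(1-\kappa)\ell\le\ell\max_ip_i\le\ell\,\Gamma e^{-\rho_*\ell}\le1/\Gamma .
\]
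So it suffices to prove $J^*=\Phi(1+O(\log\Gamma/\Gamma))$. The lower bound is Proposition \ref{lb2}. If $\ell\le\Gamma\log\Gamma$, the upper bound is Proposition \ref{qrule} with $\Gamma+1$ in place of $\Gamma$. If $\ell>\Gamma\log\Gamma$, the constant rule $T=\Gamma$ has delay at most $\Gamma\le\Phi+1$.

Finally, \eqref{excess} follows from \eqref{formula} and Proposition \ref{cusum}. For $\ell>\Gamma\log\Gamma$ one uses $J^*\le J(T_\hbar)\le\Gamma$.
\end{proof}

\begin{remark}
The remainder in \eqref{formula} tends to zero whenever $\log N=o(\gamma/\log\gamma)$, and the relative error is always $O(\log\gamma/\gamma)$. For $N=1$, the exact solution in \cite{Mous} gives $J^*-\ell\sim\ell/\gamma$. So the remainder cannot in general be replaced by $o(m/\Gamma)$.
\end{remark}

\subsection{Signal-strength symmetry}

Let $|c_i|=1$ for all $i$. Then $\Gamma=\gamma$, $\ell=\log(N\gamma)-1$ and $\kappa=1-1/N$, so \eqref{formula} becomes \eqref{intro}.

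\begin{theorem}\label{sym}
Let $\gamma\to\infty$, and let $N\ge2$ be fixed or vary with $\gamma$.

\textup{(i)} If $\log N=o(\gamma)$, then
\[
\Delta\sim\frac{N-1}{2N}\cdot\frac{\log^2(N\gamma)}\gamma .
\]
In this range, $\Delta\to0$ if and only if $\log N=o(\sqrt\gamma)$, and $\Delta$ is bounded if and only if $\log N=O(\sqrt\gamma)$.

\textup{(ii)} If $(\log N)/\gamma\to z\in(0,\infty)$, then $J^*/\gamma\to1-e^{-z}$ and $J(T_\hbar)/\gamma\to z\wedge1$.

\textup{(iii)} $\sup_NJ(T_\hbar)/J^*\to e/(e-1)$.
\end{theorem}

\begin{proof}
If $\ell=o(\gamma)$, then $\ell-\Phi\sim\ell^2/(2\gamma)$, which dominates the remainder in \eqref{excess}. This proves (i). Theorem \ref{main} and Proposition \ref{cusum} also give $J^*\sim\Phi$ and $J(T_\hbar)\sim m$, uniformly in $N$. This proves (ii). It proves (iii) as well, since $(z\wedge1)/(1-e^{-z})$ is largest at $z=1$.
\end{proof}

\subsection{Signal-strength asymmetry}

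Now fix $N$ and the $c_i$. Let $K'$ be the number of weakest sensors, that is, of indices $i$ with $|c_i|=|c_N|$.

\begin{theorem}\label{asym}
As $\gamma\to\infty$,
\[
J^*=c_N^2\big(\log(K'\gamma)-1\big)+o(1),\qquad\Delta=\Big(\frac{K'-1}{2K'}+o(1)\Big)\,c_N^2\,\frac{\log^2\gamma}\gamma .
\]
\end{theorem}

\begin{proof}
The terms with $\rho_i=\rho_N$ dominate the sum defining $\Gamma_\ell$. Hence $\ell=c_N^2(\log(K'\gamma)-1)+o(1)$. Also $p_i\to1/K'$ for these indices and $p_i\to0$ for the others, so $\kappa\to1-1/K'$. Now apply Theorem \ref{main}.
\end{proof}

\begin{remark}
Theorem \ref{asym} implies the bounds on $\Delta$ asserted in \cite[\S5.2]{ZHSP}. It also corrects the expansion $J(T_\hbar)=\log\gamma+2\log|c_N|+\log K-1+o(1)$ stated there for $|c_N|>1$. The lowest thresholds belong to the weakest sensors, so these govern the false alarm rate, as they do in the Brownian model of \cite{ZRH}.
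\end{remark}

\section{Conclusion}

Theorem \ref{main} determines the optimal delay in the problem of \cite{ZHSP} uniformly in the number of sensors. Theorems \ref{sym} and \ref{asym} replace the logarithmic bounds on the excess of the $N$-CUSUM rule by its leading term. For equal strengths, the excess ceases to vanish when $\log N$ is of order $\sqrt\gamma$, and it is a positive fraction of the delay when $\log N$ is of order $\gamma$.

Some questions are left open. When the weakest sensor is unique, the coefficient in Theorem \ref{asym} is zero, and we have only an upper bound on the order of $\Delta$. When $\log N$ is proportional to $\gamma$, we have not identified the term of order at most $\log\gamma$ in $J^*$. The proportionality of the drifts is still needed, because it provides the common clock.

\appendix
\section*{Proof of Lemma \ref{clock}}

The local martingales $\int\alpha_i\,dw^{(i)}$ are orthogonal and have quadratic variations $2\rho_iA$. The $i$th log-likelihood ratio has drift $-\rho_i\,dA$ before $\tau_i$ and $+\rho_i\,dA$ afterwards. The representation of $u$ follows from the common time change and L\'evy's characterization. The time change takes a stopping time $T$ to the stopping time $A(T)$; see \cite[Chapter V]{RY}.

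For (a), take $T=\inf\{t:A(t)\ge S\}$. The log-likelihood ratios are constant where $A$ is constant, so the path of $u$ on $[0,A(t)]$ is known at time $t$. Hence $T$ is a stopping rule, and $A(T)=S$. The bound on $J(T)$ follows from $\mathcal B_{\tilde\tau}\subset\G_\sigma$.

For (b), let only sensor $i$ change, at a deterministic time $\tau$. Changing measure at each $t$ and using Fubini's theorem gives
\[
E\Big\{\int_\tau^\infty\idc{t<T}\,e^{u_i(A(t))-u_i(A(\tau))}dA(t)\ \Big|\ \mathcal B_\tau\Big\}\le J .
\]
This extends to stopping times $\tau$ with countably many values. By approximation strictly from above and Fatou's lemma, it extends to every finite stopping time of $(\mathcal B_{t+})$, with conditioning on $\mathcal B_{\tau+}$. Take $\tau=A^{-1}(\sigma)$ and substitute $s=A(t)$.\qed

\section*{Proof of Lemma \ref{one}}

(a) The mean is classical and follows from It\^o's formula for $y+e^{-y}$. For the second moment, use $\rho\zeta-h=-\sqrt{2\rho}\,B(\zeta)-L(\zeta)$. Here $EB(\zeta)^2=E\zeta$, and $L(\infty)$ is standard exponential under drift $+\rho$.

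(b) Let $F(t)=P(\theta\le t)$ and, under drift $-\rho$, let
\[
l(s)=EL(s\wedge\theta)=\rho E(s\wedge\theta)+Ey(s\wedge\theta).
\]
Multiply the identity $e^h=e^{u(\theta)}+\int_0^\theta e^{u(\theta)-u(s)}dL(s)$ by $\idc{\theta\le t}$ and take expectations. The chart is at zero on the support of $dL$. So the strong Markov property and Girsanov's theorem give
\[
e^hF(t)=P(\zeta\le t)+\int_0^tP(\zeta\le t-s)\,dl(s)=E\{(1+l(t-\zeta))\idc{\zeta\le t}\}.
\]
The upper bound follows from $l(s)\le\rho s+1$.

The chart absorbed at $h$ is monotone in its initial state and starts from the lowest state. Hence $Ey(s\wedge\theta)$ is nondecreasing, and $dl(s)\ge\rho(1-F(s))\,ds$. It follows that
\[
dF(t)\ge\lambda E\{(1-F(t-\zeta))\idc{\zeta\le t}\}\,dt\ge\lambda(1-F(t))P(\zeta\le t)\,dt .
\]
Thus $1-F(t)\le e^{-\lambda E(t-\zeta)^+}$, and Jensen's inequality gives the lower bound.

(c) Let $\omega$ be the positive root of $\tanh(\omega h)=2\omega$, which lies in $(\frac14,\frac12)$ for large $h$. Up to scaling, this is the eigenvalue equation in the appendix of \cite{ZHSP}. Let $\nu$ have density $f$ proportional to $e^{-y/2}\sinh(\omega(h-y))$. Then
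\[
\rho(f''+f')=-\lambda^*f,\qquad f'(0)+f(0)=0,\qquad f(h)=0,\qquad\text{with }\lambda^*=\rho(\tfrac14-\omega^2).
\]
So $e^{-\lambda^*t}f$ solves the forward equation of the chart killed at $h$. This proves the exponential law and the invariance of $\nu$ given survival.

The equation for $\omega$ reads $\frac12-\omega=(\frac12+\omega)e^{-2\omega h}$. It gives first $\frac12-\omega\le e^{-h/2}$ and then $\frac12-\omega\le Ce^{-h}$. Hence
\[
\lambda^*=\rho(\tfrac12+\omega)^2e^{-2\omega h}=\lambda(1+O(he^{-h})).
\]
Finally, $e^yf(y)$ has logarithmic derivative $\frac12-\omega\coth(\omega(h-y))\le0$. This proves the stochastic ordering.

(d) The variable $y(t)$ has the law of $\max_{[0,t]}u$. By Girsanov's theorem, $e^zP(y(t)>z)=P(M_t>z)$, where $M_t$ is the same maximum under drift $+\rho$. Therefore
\[
e^hE\psi(e^{y(t)-h})=1+h+E\int_0^{M_t}(h-z)^+dz .
\]
The integral is concave and nondecreasing in $M_t$, and $EM_t\le\rho t+1$. So its mean is at most $h+\rho^2\int_0^t(v-s)^+ds=h+\rho^2\int_0^v(t\wedge s)\,ds$.\qed

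\section*{Proof of Lemma \ref{occ}}

Define $Y^r(k)$ like $\bar Y(k)$, but with the suprema restricted to $s\in[k-r,k]$. If $Y^r(k)\ne\bar Y(k)$, then for some $j$ and some integer $n\ge r$ the event
\[
\Omega_{j,k,n}=\Big\{\sup_{k-n-1\le s\le k-n}(u_j(k)-u_j(s))>0\Big\}
\]
occurs. Markov's inequality with exponent $\frac12$ gives $P(\Omega_{j,k,n})\le2e^{-\rho_*n/4}$.

The event $\Omega_{j,k,n}$ is independent of $\{T\ge k-n-1\}$, and $Y^r(k)$ is independent of $\{T\ge k-r\}$. Both of these events contain $\{T\ge k\}$. Also $\sum_{k\ge0}P(T\ge k-n)\le ET+n+1$. Hence
\[
E\sum_{0\le k\le T}\xi(\bar Y(k))\le(ET+r+1)\,E\xi(Y^r(0))+2N\|\xi\|_\infty\sum_{n\ge r}(ET+n+2)e^{-\rho_*n/4}.
\]
The same events show that $E\xi(Y^r(0))\le\pi(\xi)+CN\|\xi\|_\infty e^{-6\ell}$. By \eqref{basic}, $N\|\xi\|_\infty e^{-6\ell}\le C\Gamma^{-2}$, and the lemma follows.\qed

\end{document}
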